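# Pose Synchronization at the Cramér–Rao Bound under Uniform Outliers on High-Degree Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose synchronization recovers the poses of $n$ objects from candidate relative poses, most of which may be wrong. Sun and Huang bounded the error of the global maximum of a path diffusion by $\lambda_1^{-1/6}$, up to a logarithmic factor, where $\lambda_1$ is the spectral norm of the observation graph. We show that a new kernel and new path weights give the optimal order $\lambda_1^{-1/2}$ with the optimal constant.

We assume independent measurements with a known law: a fraction $w_1$ has Langevin noise of width $\sigma\le1$, and the rest is uniform. The graph has comparable degrees of order $d$ and a spectral gap $\gamma$ with $\gamma^2d\gg\log^2n$. For rotations, the maximum is asymptotically normal with the Cramér–Rao covariance whenever $\lambda_1w_1^2\to\infty$, even if $w_1$ and $\sigma$ both vanish. It attains the exact asymptotic minimax risk when $\lambda_1w_1^2\gg\log(2/\sigma)$. For constant $\gamma$, the running time is polynomial in the graph size and $1/\sigma$. For bounded rigid poses and a fixed noise law, a diffusion followed by one refinement step attains the Cramér–Rao covariance on $SE(3)$.

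## 1. Introduction

Many reconstruction pipelines first match objects in pairs and then combine the matches into absolute poses. When overlaps are small, a matcher returns several candidates per pair, and few of them are correct. A synchronization method must then reject the wrong candidates and average the noise out of the correct ones.

Sun and Huang [1] proposed a diffusion for this task. It composes relative poses along paths from a root and places a Gaussian kernel at each composite pose. Their main guarantee, the informally stated Proposition 2, concerns a mixture of normal inliers and uniform outliers. It puts the global maximum within $O(\lambda_1^{-1/6}(\ln\alpha\lambda_1)^{2/3})$ of the truth, where $\alpha$ discounts long paths. On well-connected graphs, the Cramér–Rao bound of Boumal et al. [2] has order $\lambda_1^{-1/2}$. Experiments suggest that it is attainable for rotations with outliers [2, 3], but we know of no published proof.

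This paper shows that the maximum of a path diffusion attains the bound. Under the noise and graph assumptions in the abstract, with $\lambda_1w_1^2\gg\log(2/\sigma)$, its mean squared rotation error on a regular graph is

$$(1+o(1))\frac{6}{\lambda_1J},\qquad J\asymp\frac{w_1^2}{\sigma^2(w_1+\sigma^3)},$$

where $J$ is the Fisher information of one candidate. No estimator has a smaller leading constant.

The main idea is to start from a smoothed log-likelihood of one measurement and deconvolve it once for every other edge of the path. Each edge then enters the diffusion, to first order, through its likelihood score. All higher-order terms are controlled by the overlap of two random paths. This gives a non-asymptotic bound on every graph, which we evaluate sharply on high-degree expanders.

## 2. Related Works

Earlier guarantees fall into three groups. The first uses spectral, convex or local optimization. Singer [4] analyzed eigenvectors under uniform outliers. Wang and Singer [5] and Liu et al. [6] proved exact recovery when the inliers are noiseless, and [5] also proves stability to noise. Zhao et al. [7] give error bounds on $SE(3)$ under operator-norm conditions on the noise. Gao and Zhao [8] and Howell et al. [9] combine several irreducible representations, as we do. These results do not identify the optimal error when noise and outliers are both present.

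The second group studies statistical limits. Boumal et al. [2] expressed the Cramér–Rao bound through Fisher information and effective resistance. Gao and Zhang [10] obtained the exact minimax risk under additive Gaussian noise on Erdős–Rényi graphs, and Zhang [11] showed that spectral methods attain it. These are the closest results to ours. The estimators of [10, 11] are analyzed without outliers, whereas our outlier fraction may tend to one. Like [10], we derive the lower bound from the van Trees inequality [12].

The third group uses paths and cycles. Cycle consistency gives exact recovery from noiseless inliers [13, 14]. Abbe et al. [15] averaged products along random paths to obtain weak recovery on grids, using the path intersection moments of Benjamini et al. [16]. We borrow that second-moment idea. We also use deconvolution kernels [17], color coding [18] for sums over simple paths as in Hopkins and Steurer [19], and the classical Hoeffding decomposition and one-step estimator [20]. Our contribution is a kernel and an analysis under which path averaging loses no information asymptotically.

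## 3. Approach

Section 3.1 states the model. Sections 3.2 to 3.4 present the three steps and their guarantees. The proofs are in the appendices.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $G$ be a connected multigraph on $\{1,\dots,n\}$, and let $\lambda_1$ be the spectral norm of its adjacency matrix. Parallel edges hold multiple candidates. Each vertex $v$ has an unknown rotation $R_v\in SO(3)$.

Write $|R|$ for the rotation angle and $\operatorname{dist}(R,R')=|R^TR'|$. Tangent vectors are axis-angle vectors in $\mathbb R^3$. Integrals and function norms refer to the uniform probability measure. The inlier noise has the Langevin density

$$\nu(R)=\nu(I)e^{-x(R)},\qquad x(R)=\frac{\|R-I\|_F^2}{4\sigma^2}=\frac{1-\cos|R|}{\sigma^2},\qquad 0<\sigma\le1 .$$

An edge $e$ from $u$ to $v$ reports $R_e=R_v^TY_eR_u$, and reversing the edge transposes $R_e$. Independently across edges:

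- with probability $w_1>0$, $Y_e$ has density $\nu$;
- with probability $w_2$, $Y_e$ is uniform;
- otherwise, the edge reports nothing.

Put $q=w_1+w_2\le1$. The case $q=1$ is the normal-plus-uniform model of [1]. The Fisher information of an edge, per coordinate, is

$$J=\frac13\int\frac{|\nabla f|^2}{f},\qquad f=w_1\nu+w_2 .$$

Given $w_1,w_2,\sigma$, our goal is the pose $R^\star=R_i^TR_1$ relating an object $i\ne1$ to the root. We write $r_{\rm eff}$ for the effective resistance between $1$ and $i$, with unit resistance on each edge.

**Approach overview.** Step I builds a kernel from the noise law. Step II sums this kernel over paths and returns the global maximum. Step III treats full rigid poses.

### 3.2. Step I: Kernel Design

Let $\rho_k$ be the orthogonal irreducible representation of dimension $2k+1$, with character $\chi_k$. Define the scalar $\nu_k$ by $\int\rho_k\,\nu=\nu_kI$.

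**Definition 1.** The deconvolved kernels of $\phi=\sum_{k=1}^{k_0}c_k\chi_k$ are

$$K_j=\sum_{k=1}^{k_0}c_k\nu_k^{\,1-j}\chi_k,\qquad j\ge0 .$$

Thus $K_1=\phi$. We write $F=K_0=\phi*\nu$.

The function $F$ will be the expected diffusion. The next proposition gives it a single highest peak and makes $\phi$ almost as informative as $\log f$. Its constants do not depend on the noise law.

**Proposition 1.** *We have $J\asymp w_1^2/(\sigma^2(w_1+w_2\sigma^3))$, with absolute constants. For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that every noise law above admits an explicit $\phi$, with $k_0\le C/\sigma$, satisfying the following.*

*(i) $\nu_k\ge1/C$ for $k\le k_0$, and $\|\phi\|_2^2\le C\sigma^3$.*

*(ii) $F(I)-F(g)\ge C^{-1}\min(1,|g|^2/\sigma^2)$ for all $g$. The Hessian of $F$ at $I$ is $-hI_3$, where $h\ge1/(C\sigma^2)$.*

*(iii)*
$$\frac3J\le\frac{\int|\nabla\phi|^2f}{(w_1h)^2}\le(1+\epsilon)\frac3J,\qquad \frac{f(I)\|\nabla\phi\|_2^2}{(w_1h)^2}\le\frac CJ .$$

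### 3.3. Step II: Diffusion and Peak Selection

Let $\mu$ be a probability distribution on simple paths from $1$ to $i$, chosen independently of the data. For $p=(e_1,\dots,e_l)$, put $|p|=l$ and $R_p=R_{e_l}\cdots R_{e_1}$. For a set of edges $A$, let $\mathbf 1_A$ indicate that all of them report a measurement.

**Definition 2.** The diffusion is

$$Q(R)=\sum_p\mu(p)\,w_1^{-|p|}\,\mathbf 1_p\,K_{|p|}(R^TR_p).$$

The estimate $\hat R$ is any global maximizer of $Q$.

**Definition 3.** Let $m_A=\mu\{p:A\subseteq p\}$ and $B_j=\sum_{|A|=j}m_A^2$. The overlap resistance of $\mu$ is

$$r_\mu(\kappa)=\sum_{j\ge1}\kappa^{j-1}B_j=\frac{\mathbb E(1+\kappa)^{N}-1}{\kappa},$$

where $N$ counts the edges shared by two independent paths drawn from $\mu$.

The expected signed edge crossings $\theta_e$ of a random path form a unit flow, and $|\theta_e|\le m_e$. Thomson's principle therefore gives

$$r_{\rm eff}\le\sum_e\theta_e^2\le B_1\le r_\mu(\kappa).\tag{1}$$

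**Theorem 1 (every graph).** *Fix $\epsilon\in(0,1)$ and use the kernel of Proposition 1. There are $C,c>0$, depending only on $\epsilon$, such that for every $G$, $\mu$ and $(w_1,w_2,\sigma)$ there is an event $\Omega$ with the following properties.*

*(a) With $\kappa=Cq/w_1^2$,*
$$\mathbb P(\Omega^c)\le\kappa\, r_\mu(\kappa),\qquad \mathbb E\big[\operatorname{dist}^2(\hat R,R^\star);\Omega\big]\le(1+\epsilon)^3\,\frac{3r_\mu(\kappa)}{J}.$$

*(b) For $s\ge2$, $0<t\le c$ and $\kappa_s=Cs/w_1^2$,*
$$\mathbb P\big(\Omega^c\text{ or }\operatorname{dist}(\hat R,R^\star)>t\sigma\big)\le C\sigma^{-3}\big(\kappa_sr_\mu(\kappa_s)/t^2\big)^{s/2}.$$

The Cramér–Rao bound is $3r_{\rm eff}/J$. We next describe graphs on which the two resistances agree.

**Definition 4.** A sequence of graphs $G$ is *admissible* if each is obtained from a simple graph $G_0$ by replacing every edge with $M\ge1$ parallel edges, where:

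- the degrees of $G_0$ lie in $[d,\Lambda d]$ for a fixed $\Lambda$;
- the nontrivial eigenvalues of its random walk have modulus at most $1-\gamma$, with $0<\gamma\le1/2$;
- $\gamma^2d/\log^2n\to\infty$.

On such graphs, set $l=\lceil6\gamma^{-1}\log n\rceil$. Let $\mu$ be the law of the $l$-step random walk from $1$, conditioned to be simple and to end at $i$. Let $D_v$ be the degree of $v$ in $G$, and put $r_0=1/D_1+1/D_i$.

Note that $D_v\asymp Md\asymp\lambda_1$. From now on, constants may also depend on $\Lambda$.

**Proposition 2.** *On admissible graphs, uniformly in $i$ and in $0<\kappa\le c\lambda_1$,*

$$(1-o(1))r_0\le r_{\rm eff}\le r_\mu(\kappa)\le\big(1+o(1)+C\kappa/\lambda_1\big)r_0,\qquad \max_em_e\le C/\lambda_1 .$$

**Theorem 2 (efficiency).** *Let $G$ be admissible. Let $w_1$, $w_2$ and $\sigma\in(0,1]$ vary with $n$, subject to $\lambda_1w_1^2/q\to\infty$. Put $\Delta^2=r_0/J$. In (a) and (b), let $\epsilon\to0$ sufficiently slowly.*

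*(a) $\Delta^{-1}\log(R^{\star T}\hat R)$ converges in distribution to $N(0,I_3)$.*

*(b) If $q=1$ and $\lambda_1w_1^2/\log(2/\sigma)\to\infty$, then*
$$\mathbb E\operatorname{dist}^2(\hat R,R^\star)=(3+o(1))\Delta^2$$
*uniformly in the true rotations. The minimax risk is also $(3+o(1))\Delta^2$.*

*(c) For fixed $\epsilon$ and $0<t\le c$,*
$$\mathbb P\big(\operatorname{dist}(\hat R,R^\star)>t\sigma\big)\le C\sigma^{-3}\exp(-ct^2\lambda_1w_1^2).$$

Part (a) includes sparse Erdős–Rényi graphs: take $G_0$ complete, $M=1$ and $q$ small. If $\bar d$ is the mean observed degree and $w=w_1/q$ is the inlier fraction, the only condition is $\bar dw^2\to\infty$.

**Computing the maximum.** The sum defining $Q$ is too large to enumerate, but color coding handles it. We count arithmetic operations and treat the kernel coefficients as precomputed.

**Proposition 3.** *Under the assumptions of Theorem 2, there is a randomized algorithm with running time $n^{O(1/\gamma)}\operatorname{poly}(M,1/\sigma)$. For large $n$, with probability at least $1-e^{-n}$ over its own random choices, it implements an estimator for which parts (a) and (b) hold.*

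### 3.4. Step III: Rigid Pose Refinement

Now let $T_v=(R_v,t_v)\in SE(3)$, written as $4\times4$ matrices, with $T_1=I$ and $|t_v|\le1$. An edge measured from $u$ to $v$ also reports a translation $t_e$. For an inlier, $t_e$ is the translation of $T_v^{-1}T_u$ plus independent $N(0,\sigma_t^2I_3)$ noise, where $0<\sigma_t\le1$. For an outlier, $t_e$ is independent and uniform in a fixed cube centered at the origin.

When $e$ is traversed forward or backward, respectively, let

$$X_e=\mathbf 1_e\begin{pmatrix}\frac{R_e}{w_1\nu_1}&\frac{t_e}{w_1}\\0&\frac1q\end{pmatrix}\qquad\text{or}\qquad X_e=\mathbf 1_e\begin{pmatrix}\frac{R_e^T}{w_1\nu_1}&-\frac{R_e^Tt_e}{w_1\nu_1}\\0&\frac1q\end{pmatrix}.$$

We diffuse these matrices by setting $Z_i=\sum_p\mu(p)X_{e_l}\cdots X_{e_1}$.

**Proposition 4.** *On every graph, $\mathbb E\|Z_i-T_i^{-1}\|_F^2\le\kappa r_\mu(\kappa)$, where $\kappa=Cq/w_1^2$ and $C$ depends only on the cube. Under the assumptions of Theorem 2, this is $O(q/(\lambda_1w_1^2))$.*

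To obtain the optimal constant, set $\hat T_1=I$. For $v\ne1$, obtain $\hat T_v^{-1}$ from $Z_v$ by projecting its rotation block onto $SO(3)$ and its translation onto the ball of radius $2$.

Let $a\in\{1,i\}$ and let $e$ be an edge at $a$. Let $s_{a,e}(T)\in\mathbb R^6$ be the gradient of its log-likelihood under $T_a\mapsto\exp(\xi)T_a$, at $\xi=0$. Let $H_a(T)$ be the covariance of $\sum_{e\ni a}s_{a,e}(T)$ when the poses are $T$. We update both endpoints once:

$$\tilde T_a=\exp\Big(H_a(\hat T)^{-1}\sum_{e\ni a}s_{a,e}(\hat T)\Big)\hat T_a .$$

**Theorem 3 (rigid poses).** *Let $G$ be admissible and $q=1$, and keep $w_1,\sigma,\sigma_t$ fixed. Write $\tilde T_i^{-1}\tilde T_1=T_i^{-1}\exp(\zeta)$ and $\Sigma=H_1(T)^{-1}+H_i(T)^{-1}$. Then $\Sigma^{-1/2}\zeta$ converges in distribution to $N(0,I_6)$. Up to a factor $1+o(1)$, the matrix $\Sigma$ is the Cramér–Rao bound for this relative pose even when all other poses are known.*

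## 4. Evaluation

Our evaluation is theoretical. We compare the results with a lower bound and then with earlier guarantees.

### 4.1. Comparison with the Best Possible Estimator

The bound of [2] concerns unbiased estimators. The following version covers all estimators.

**Proposition 5.** *There is an absolute constant $C$ such that, in the model of Section 3.1, for every graph, every estimator $\hat R$ and every $0<L\le1/4$,*

$$\sup_{R_1,\dots,R_n}\mathbb E\min\big(\operatorname{dist}^2(\hat R,R^\star),16L^2\big)\ge\frac{3(1-CL^2)}{J/r_{\rm eff}+\pi^2/L^2}.$$

Taking $L$ to be a large multiple of $\Delta$ shows that the variance in Theorem 2(a) is optimal, even for truncated loss.

The noise conditions are also needed in the two basic regimes.

- For fixed $\sigma$, we have $J/r_{\rm eff}\asymp\lambda_1w_1^2/q$ on admissible graphs. If this stays bounded, a small fixed $L$ shows that no estimator has vanishing worst-case error.
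- For $q=1$ and fixed $w_1<1$, all edges at $i$ are outliers with probability $w_2^{D_i}$. The risk in Theorem 2(b) is then unattainable as $\sigma\to0$ unless $\lambda_1\gtrsim\log(1/\sigma)$.

Some graph condition is needed as well. A large clique with one pendant vertex has large $\lambda_1$, but $r_{\rm eff}\ge1$ at that vertex.

### 4.2. Comparison with Earlier Guarantees

For a fixed noise law on admissible graphs, we improve the exponent of [1] from $1/6$ to $1/2$ for both rotations and translations. By Theorem 2(c), a rotation error as large as $\lambda_1^{-1/6}$ has probability at most $C\exp(-c\lambda_1^{2/3})$.

On Erdős–Rényi graphs with uniform outliers, the spectral bound of [6] is $O(\sqrt{\log n/(\bar dw^2)})$, uniformly over objects, even with noiseless inliers. Our error for a given object has order $\sigma\sqrt{(w+\sigma^3)/(\bar dw^2)}$. Apart from the logarithm, this is smaller by the factor $\sigma\sqrt{w+\sigma^3}$.

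## 5. Limitations

The noise parameters must be known, and the outliers must be independent and uniform. Self-consistent wrong candidates, such as those caused by symmetry, are not covered. Our kernel and path weights differ from those of [1], and we do not analyze its pruned implementation. Polynomial time requires a constant spectral gap and a polynomially bounded $1/\sigma$, and the exponent is large. On $SE(3)$, we prove the exact constant only for a fixed noise law and only in distribution.

## 6. Conclusion

With a deconvolved likelihood kernel, path diffusion rejects uniform outliers and averages inliers in a single maximization. On high-degree expanders with a known noise law, its peak attains the Cramér–Rao covariance for rotations whenever $\lambda_1w_1^2/q\to\infty$. For a fixed noise law, a matrix diffusion and one refinement step do the same for bounded rigid poses.

## Appendix A. Proof of Proposition 1

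**Fisher information.** A uniform rotation has angle density $(1-\cos\vartheta)/\pi$ on $[0,\pi]$. Also $|\nabla x|^2=\sin^2\vartheta/\sigma^4\le2x/\sigma^2$. Substituting $\vartheta=\sigma r$ gives, for fixed $a\ge0$ and $b>0$,

$$\int x^ae^{-bx}\asymp\sigma^3,\qquad\int x^ae^{-bx}|\nabla x|^2\asymp\sigma.\tag{2}$$

In particular, $\nu(I)\asymp\sigma^{-3}$. Define

$$\tau=\frac{w_1\nu(I)}{f(I)}\in(0,1],\qquad\psi(x)=\frac{e^{-x}}{1-\tau+\tau e^{-x}}\in[e^{-x},1].$$

Then $f=f(I)e^{-x}/\psi$ and $\nabla f=-\tau f(I)e^{-x}\nabla x$. Hence

$$3J=\tau^2f(I)W,\qquad W=\int\psi e^{-x}|\nabla x|^2\asymp\sigma.$$

It follows that $J\asymp w_1^2/(\sigma^5f(I))$, which is the stated order.

**A smooth kernel.** For $\eta\in(0,1]$, put

$$\phi_0=\Psi(x),\qquad\Psi(x)=\int_x^\infty\psi(y)e^{-\eta y}\,dy.$$

By (2) and $e^{-\eta x}\ge1-\eta x$, there is an absolute $C_0$ such that

$$\int|\nabla\phi_0|^2f\le f(I)W,\qquad\int\nabla\phi_0\cdot\nabla f\ge(1-C_0\eta)\,\tau f(I)W.\tag{3}$$

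Fix $\eta$ as a sufficiently small multiple of $\epsilon$.

Since $\psi'=-\psi(1-\tau\psi)$, each derivative of $\psi$ is bounded uniformly in $\tau$. Derivatives of $x$ of order $m\ge2$ are $O(\sigma^{-2})$, hence $O(\sigma^{-m})$. By the chain rule, derivatives of $\phi_0$ of order $m\le4$ are at most $C\sigma^{-m}(1+x)^2e^{-\eta x}$.

Expand $\phi_0=\sum_{k\ge0}c_k\chi_k$. The characters are orthonormal Laplace eigenfunctions with eigenvalues $-k(k+1)$. Thus (2) gives

$$\|\phi_0\|_2^2\le C\sigma^3,\qquad\|\nabla\phi_0\|_2^2\le C\sigma,\qquad\sum_kc_k^2k^8\le C\sigma^{-5}.\tag{4}$$

**The peak.** Let $F_0=\phi_0*\nu$. Fix $g$, and write $x=x(y)$ and $x'=x(g^{-1}y)$. The measure-preserving map $y\mapsto gy^{-1}$ exchanges $x$ and $x'$. Therefore

$$F_0(I)-F_0(g)=\frac{\nu(I)}2\int\big(\Psi(x)-\Psi(x')\big)\big(e^{-x}-e^{-x'}\big)\,dy,$$

and the integrand is nonnegative.

In unit quaternions we may assume $g=(\cos a,\sin a,0,0)$, where $a=|g|/2$. Then

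$$\sigma^2(x'-x)=2\sin a\,\big[(y_0^2-y_1^2)\sin a-2y_0y_1\cos a\big].$$

Consider the set where $y_0>0$, $-\sigma/4\le y_1\le-\sigma/8$ and $|y_2|,|y_3|\le\sigma/4$. It has measure of order $\sigma^3$. On this set $x\le3/8$ and the bracket is at least $\sigma/5$, so $x'-x\ge c|g|/\sigma$. Since $-\Psi'(x)\ge e^{-2x}$, we obtain

$$F_0(I)-F_0(g)\ge c\min(1,|g|^2/\sigma^2).\tag{5}$$

**Truncation.** Let $k_0=\lceil B/\sigma\rceil$ for a large $B=B(\epsilon)$. Define $\phi=\sum_{k=1}^{k_0}c_k\chi_k$, and let $\phi_>=\sum_{k>k_0}c_k\chi_k$.

Derivatives of $\chi_k$ of order $m$ in unit directions are at most $(2k+1)k^m$. By (4) and Cauchy–Schwarz, derivatives of $\phi_>*\nu$ of order $m\le2$ are at most $CB^{-1/2}\sigma^{-m}$. This class function has zero gradient at $I$. So for large $B$, inequality (5) holds for $F$ with $c/2$ in place of $c$.

Conjugation invariance makes the Hessian of $F$ at $I$ scalar, which proves (ii). Taking its trace and integrating by parts gives

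$$3w_1h=\int\nabla\phi\cdot\nabla f.$$

Cauchy–Schwarz now gives the lower bound in (iii).

By (4), $\int|\nabla\phi_>|^2f\le CB^{-6}f(I)W$. Hence $|\int\nabla\phi_>\cdot\nabla f|\le CB^{-3}\tau f(I)W$. Combining these bounds with (3),

$$\frac{\int|\nabla\phi|^2f}{(w_1h)^2}\le\frac{(1+CB^{-3})^2}{(1-C_0\eta-CB^{-3})^2}\cdot\frac3J\le(1+\epsilon)\frac3J.$$

The last bound in (iii) follows from (4), (ii) and $J\asymp w_1^2/(\sigma^5f(I))$.

**The coefficients $\nu_k$.** The density $\nu$ is proportional to $\exp(\chi_1/2\sigma^2)$. Powers of $\chi_1$ are nonnegative combinations of characters, and every character occurs in some power. So $\nu_k$ is positive, and it is continuous in $\sigma$.

Suppose $\sigma\to0$ and $k\sigma\to\omega<\infty$. Under $\nu$, the variable $\vartheta/\sigma$ converges to $|Z|$ with $Z\sim N(0,I_3)$. By dominated convergence,

$$\nu_k=\int\frac{\chi_k\,\nu}{2k+1}\ \longrightarrow\ \mathbb E\frac{\sin\omega|Z|}{\omega|Z|}=e^{-\omega^2/2}.$$

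A subsequence argument now bounds $\nu_k$ away from zero over all $\sigma\le1$ and $k\le k_0$. Together with (4), this proves (i). ∎

## Appendix B. Proof of Theorem 1

Substitute $g=R_iRR_1^T$. The kernels are class functions, so this reduces the problem to the case where all true rotations are $I$.

Let $P$ be a combination of matrix entries of $\rho_0,\dots,\rho_{k_0}$. For unit vectors $u$, we use

$$\|\partial_uP\|_\infty\le k_0\|P\|_\infty,\qquad\|P\|_\infty\le Ck_0^{3/2}\|P\|_2.\tag{6}$$

The first is Bernstein's inequality for the trigonometric polynomial $t\mapsto P(g\exp tu)$, and it can be iterated. The second is Cauchy–Schwarz in the Fourier expansion. Put $b=\max_{k\le k_0}\nu_k^{-1}\le C$. Then $\|K_j\|_\infty\le Cb^j$ for all $j\ge0$.

**Decomposition.** For $A\subseteq p$, let $Y_{p,A}$ be the product of the $Y_e^{\pm1}$ over $e\in A$, ordered and oriented as in $R_p$. Define

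$$U_{p,A}(g)=w_1^{-|A|}\mathbf 1_AK_{|A|}(g^{-1}Y_{p,A}).$$

Let $\mathbb E_e$ integrate out edge $e$. Since $\int\rho_kf=w_1\nu_kI$ for $k\ge1$, we have $\mathbb E_eU_{p,A}=U_{p,A\setminus e}$. Also $U_{p,\emptyset}=F$. Expanding $\prod_{e\in p}\big((1-\mathbb E_e)+\mathbb E_e\big)$ gives

$$Q=F+\sum_{A\ne\emptyset}Q_A,\qquad Q_A=\sum_{p\supseteq A}\mu(p)\prod_{e\in A}(1-\mathbb E_e)\,U_{p,A}.$$

The $Q_A$ are mutually orthogonal. The operator $\prod_{e\in A}(1-\mathbb E_e)$ is an orthogonal projection that commutes with derivatives in $g$.

Put $\kappa_0=b^2q/w_1^2$ and $j=|A|$. Minkowski's inequality gives

$$\mathbb E\|Q_A\|_2^2\le m_A^2w_1^{-2j}q^j\|K_j\|_2^2\le C\sigma^3m_A^2\kappa_0^j.\tag{7}$$

On the event that all edges of $A$ report, $Y_{p,A}$ has sub-probability density $f^{*j}\le f(I)q^{j-1}$. By Proposition 1(iii),

$$\mathbb E|\nabla Q_A(I)|^2\le m_A^2w_1^{-2j}f(I)q^{j-1}b^{2j-2}\|\nabla\phi\|_2^2\le\frac{Ch^2}{J}m_A^2\kappa_0^{j-1}.\tag{8}$$

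For a single edge, the identity $\nabla\phi(Y^{-1})=-\nabla\phi(Y)$ gives the exact formula

$$\nabla Q_{\{e\}}(I)=-\theta_ew_1^{-1}\mathbf 1_e\nabla\phi(Y_e).\tag{9}$$

**Locating the maximum.** Let $\Omega=\{\|Q-F\|_\infty\le\delta\}$ for a small $\delta=\delta(\epsilon)$. By Proposition 1(ii), the set $\{g:F(I)-F(g)\le3\delta\}$ lies in a ball $\mathcal B$ of radius $C\sqrt\delta\,\sigma$ about $I$. On $\Omega$, every maximizer $\exp\hat\xi$ lies in $\mathcal B$.

Apply (6) to the third derivatives of $F$ and the second derivatives of $Q-F$. On $\Omega$, throughout $\mathcal B$ and for unit $u,v$,

$$|\partial_u\partial_vQ+h\,u\cdot v|\le C\sqrt\delta\,\sigma^{-2}\le\epsilon h/2.\tag{10}$$

Integrate from $I$ to $\exp\hat\xi$, where the gradient vanishes. This gives

$$|\nabla Q(I)-h\hat\xi|\le\tfrac\epsilon2h|\hat\xi|,\qquad\text{so}\qquad|\hat\xi|\le(1+\epsilon)|\nabla Q(I)|/h.\tag{11}$$

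**Part (a).** By (6), (7) and Markov's inequality, $\mathbb P(\Omega^c)\le C\sum_{j\ge1}\kappa_0^jB_j$. By (1), (8), (9) and Proposition 1(iii),

$$h^{-2}\,\mathbb E|\nabla Q(I)|^2\le\frac3J\Big((1+\epsilon)B_1+C\sum_{j\ge2}\kappa_0^{j-1}B_j\Big).$$

Take $\kappa$ to be a large constant multiple of $\kappa_0$ and apply (11).

**Part (b).** We use Rio's inequality [21]: if $s\ge2$ and real random variables $X,Y\in L^s$ satisfy $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_{L^s}^2\le\|X\|_{L^s}^2+(s-1)\|Y\|_{L^s}^2.$$

Apply it to the splitting $\mathbb E_e+(1-\mathbb E_e)$, one edge at a time. Since $|Q_A|\le Cm_A(2b/w_1)^{|A|}$, every $g$ satisfies

$$\|Q(g)-F(g)\|_{L^s}^2\le\sum_{A\ne\emptyset}s^{|A|}\|Q_A(g)\|_{L^s}^2\le C\sum_{j\ge1}\big(4b^2s/w_1^2\big)^jB_j.$$

On $\Omega$, (6) and (11) give $|\hat\xi|\le C_1\sigma\|Q-F\|_\infty$. So for $t\le C_1\delta$, the event in (b) implies $\|Q-F\|_\infty>t/C_1$. By (6), this supremum is at most twice the maximum over a fixed net of $C\sigma^{-3}$ points. Markov's inequality and a union bound finish the proof, after absorbing constants into $\kappa_s$. ∎

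## Appendix C. Proof of Proposition 2

**Effective resistance.** Consider the potential equal to $1/D_1$ at $1$, to $-1/D_i$ at $i$, and to zero elsewhere. Its drop is $r_0$ and its energy is at most $r_0+2M/(D_1D_i)$. Dirichlet's principle gives $r_{\rm eff}\ge(1-O(1/d))r_0$.

**The walk.** Let $P$ be the transition matrix of $G_0$, with stationary law $\pi(v)\asymp1/n$. The rows of its symmetrization have squared norm at most $1/d$. The spectral decomposition therefore gives, for $k\ge1$,

$$|P^k(u,v)-\pi(v)|\le C(1-\gamma)^k/d.$$

In particular, $P^k(u,v)=(1+o(1))\pi(v)$ for $k\ge l/2$. Also $P^k(u,v)\le1/d$ for every $k\ge1$.

First condition the walk only on ending at $i$. Prescribe its vertices at $m\ge1$ interior times, with gaps $k_0+\dots+k_m=l$. The probability of these values is at most

$$Cn\prod_{a=0}^m\Big(\frac Cn+\frac{C(1-\gamma)^{k_a}}d\Big)\le(C'/d)^m.\tag{12}$$

Indeed, each term of the expanded product contains either a factor $C/n$ or the factor $(1-\gamma)^l\le1/n$.

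The probability of occupying the same vertex at two given times at distance $k$, where $0<k<l$, is at most

$$\max_vP^k(v,v)\,\frac{P^{l-k}(1,i)}{P^l(1,i)}\le\frac Cd,$$

because one of $k$ and $l-k$ is at least $l/2$. So the walk is simple with probability $1-O(l^2/d)=1-o(1)$. Conditioning on this event multiplies probabilities by at most $1+o(1)$.

Consequently (12) also holds under $\mu$. By mixing and reversibility, each edge at an endpoint $a\in\{1,i\}$ has $m_e\le(1+o(1))/D_a$. Every other edge has $m_e\le2l(C/d)^2/M=O(1/\lambda_1)$.

**Overlaps.** We have

$$\kappa r_\mu(\kappa)=\mathbb E_{p\sim\mu}\sum_{\emptyset\ne A\subseteq p}\kappa^{|A|}m_A.$$

Put $z=C\kappa/(Md)$, which is at most $1/3$ when $c$ is small. Fix $p$ and split $A\ne p$ into maximal subpaths. These are vertex-disjoint. Given the vertices, parallel edges are chosen uniformly and independently. So (12) bounds $\kappa^{|A|}m_A$ by a product with one factor per subpath.

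- A subpath with $a$ edges that contains $1$ or $i$ has a forced position and prescribes $a$ interior vertices. Its factor is $z^a$.
- Any other subpath with $a$ edges prescribes $a+1$ interior vertices and has at most $2l$ placements in the second path. Its factor is $2l(C/d)z^a$. It can be chosen in at most $l$ ways within $p$.

The term $A=p$ is at most $dz^l\le z^2$. The remaining terms, including $A=\emptyset$, are dominated term by term by the expansion of

$$\Big(1+\sum_{a\ge1}z^a\Big)^2\exp\Big(\frac{Cl^2}{d}\sum_{a\ge1}z^a\Big).$$

Hence all nonempty $A$, other than the single first edge and the single last edge, contribute $O(z^2+zl^2/d)$. Those two sets contribute at most $(1+o(1))\kappa r_0$. Dividing by $\kappa$ proves the claim. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 3

**Theorem 2(a).** Fix $\epsilon$. Then $\kappa/\lambda_1\to0$. By (1) and Proposition 2,

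$$\mathbb P(\Omega^c)\to0,\qquad\sum_e\theta_e^2=(1+o(1))r_0,\qquad r_\mu(\kappa)-B_1=o(r_0).$$

Equations (8) and (9) give

$$\frac{\nabla Q(I)}h=-\frac1{w_1h}\sum_e\theta_e\mathbf 1_e\nabla\phi(Y_e)+o_P(\Delta).$$

The summands are independent and centered, with scalar covariance matrices. By Proposition 1(iii), their total covariance lies between $(1-o(1))\Delta^2I_3$ and $(1+\epsilon+o(1))\Delta^2I_3$.

Each summand is at most $C\sigma/(\lambda_1w_1)$ in norm. Since $J\le Cw_1/\sigma^2$, we have $\Delta\ge c\sigma/\sqrt{\lambda_1w_1}$. The ratio of these two quantities tends to zero, because $\lambda_1w_1\ge\lambda_1w_1^2/q\to\infty$.

These limits persist if $\epsilon\to0$ slowly enough. Lindeberg's theorem and (11) then give $\hat\xi/\Delta\Rightarrow N(0,I_3)$. Finally, $\log(R^{\star T}\hat R)=R_1^T\hat\xi$.

**Theorem 2(c).** Apply Theorem 1(b) with $s=c't^2\lambda_1w_1^2$. For small $c'$, Proposition 2 gives $\kappa_sr_\mu(\kappa_s)\le t^2/e^2$, so the bound is $C\sigma^{-3}e^{-s}$. If $s<2$, the claim is trivial after enlarging $C$.

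**Theorem 2(b).** The same argument gives $\mathbb P(\Omega^c)\le C\sigma^{-3}e^{-c\lambda_1w_1^2}$. When $q=1$, we have $\Delta^2\ge c\sigma^5/(\lambda_1w_1^2)$. The hypothesis therefore gives $\mathbb P(\Omega^c)=o(\Delta^2)$.

The loss is bounded, so Theorem 1(a) gives the upper bound as $\epsilon\to0$ slowly. Part (a) gives the matching lower bound for $\hat R$. Since $\Delta\to0$, Proposition 5 with $\Delta\ll L\ll1$ gives the minimax lower bound. ∎

**Proposition 3.** To evaluate $Q$ up to a positive factor, it suffices to know the matrices $\sum_p\mu(p)\mathbf 1_p\rho_k(R_p)$ for $k\le k_0$, up to a common positive factor. The weight $\mu(p)$ is proportional to the product of $1/D_v$ over the interior vertices of $p$.

Color the vertices independently with $l+1$ colors. Call a path *colorful* if its colors are distinct. Colorful paths are simple. Their weighted sum can be computed by dynamic programming over the last vertex and the set of colors used, in time $2^{l+1}\operatorname{poly}(n,M,k_0)$.

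All simple paths of length $l$ have the same probability of being colorful, and it is at least $e^{-l-1}$. Add the results of $\lceil n^3e^{l+1}\rceil$ independent colorings. Apply Chernoff's bound and a union bound over at most $n^n$ vertex sequences. With probability at least $1-e^{-n}$, every path is counted within a factor $1\pm n^{-1/2}$ of its mean.

In that case we have computed the diffusion of a distribution $\mu'$ with $\mu'(p)=(1+o(1))\mu(p)$ uniformly in $p$. Proposition 2 holds for $\mu'$, and hence so does Theorem 2.

Finally, maximize over a net of mesh $\sigma/\lambda_1$, which has $O((\lambda_1/\sigma)^3)$ points. On $\Omega$, the best net value is within $C/\lambda_1^2$ of the maximum, by (6). So the best net point lies in $\mathcal B$. By the strong concavity in (10), it is within $C\sigma/\lambda_1=o(\Delta)$ of the maximizer. ∎

## Appendix E. Proofs of Proposition 4 and Theorem 3

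**Proposition 4.** For a traversal from $u$ to $v$, both forms of $X_e$ have mean $T_v^{-1}T_u$. Thus $N_e=T_vX_eT_u^{-1}-I$ is centered. Since $\nu_1\ge c$, it satisfies $\mathbb E\|N_e\|_F^2\le Cq/w_1^2$. We have

$$Z_i=T_i^{-1}(I+\Xi_i),\qquad\Xi_i=\sum_{A\ne\emptyset}\ \sum_{p\supseteq A}\mu(p)\prod_{e\in A}N_e,$$

with each product ordered and oriented as in $p$. Terms with different $A$ are orthogonal. The term for $A$ has second moment at most $m_A^2(Cq/w_1^2)^{|A|}$. Summing proves the first claim, and Proposition 2 gives the second. ∎

**Theorem 3.** In this proof, constants may depend on the fixed noise law.

*The initial poses.* The values $m_e$ sum to one at each endpoint, and they vanish on edges joining $1$ to $i$. Hence

$$\sum_{a\in\{1,i\}}\sum_{e\ni a}(m_e-1/D_a)^2+\sum_{e\text{ elsewhere}}m_e^2=B_1-r_0=o(1/\lambda_1).$$

The terms with $|A|\ge2$ also have total second moment $o(1/\lambda_1)$. Both estimates hold uniformly in the target. So for every $v\ne1$,

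$$\Xi_v=\frac1{D_1}\sum_{e\ni1}N_e+\frac1{D_v}\sum_{e\ni v}N_e+E_v,\qquad\mathbb E\|E_v\|_F^2=o(1/\lambda_1),$$

where edges are oriented out of $1$ and into $v$.

Write $\hat T_v=\exp(\delta_v)T_v$, with $\delta_v$ bounded. Projection of the rotation block commutes with left multiplication by rigid motions. The translation is not clipped when $\Xi_v$ is small. Thus $|\delta_v|\le C\|\Xi_v\|_F$ and $\delta_v=\mathcal L\Xi_v+O(\|\Xi_v\|_F^2)$, for a linear map $\mathcal L$ that does not depend on $v$. Therefore

$$\delta_v=\beta_0+\beta_v+\mathcal LE_v+O(\|\Xi_v\|_F^2).\tag{13}$$

Here $\beta_0=O_P(\lambda_1^{-1/2})$ is common to all $v\ne1$. The term $\beta_v$ is an average, over the edges at $v$, of independent centered vectors with bounded second moments.

*The likelihood.* An edge density is the Langevin–Gaussian inlier term plus a term that does not depend on the poses. On compact sets of poses, the first three derivatives of its logarithm are therefore $O((1+|t_e|)^3)$.

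The edge information $H_e$ is smooth in the poses. It is positive definite, because the score is a positive multiple of the inlier score. By compactness, $cI\preceq H_e\preceq CI$.

For an edge $e$ joining $a\in\{1,i\}$ to $v$, Taylor's formula gives

$$s_{a,e}(\hat T)=s_{a,e}(T)+V_e\delta_a+V'_e\delta_v+O\big((1+|t_e|)^3(|\delta_a|^2+|\delta_v|^2)\big).$$

The scores at the two ends of an edge are opposite. The information identity thus gives $\mathbb EV_e=-H_e$ and $\mathbb EV_e'=H_e$.

Sum over $e\ni a$ and substitute (13). Each of the following contributions is $o_P(\sqrt{\lambda_1})$.

- The quadratic terms total $O_P(\log^{3/2}\lambda_1)$. This is because $\max_{e\ni a}|t_e|=O_P(\sqrt{\log\lambda_1})$ and $\mathbb E\|\Xi_v\|_F^2=O(1/\lambda_1)$.
- The terms $V_e'\mathcal LE_v$ have total expected norm $o(\sqrt{\lambda_1})$, by Cauchy–Schwarz.
- Replacing $\sum V_e$ and $\sum V_e'$ by their means in the coefficients of $\delta_a$ and $\beta_0$ costs $O_P(1)$.
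- If $a=i$, at most $M$ edges lead to the root, where $\delta_1=0$. Using $\beta_0$ in place of $\delta_1$ on these edges costs $O_P(M/\sqrt{\lambda_1})$.
- The sum $\sum_eV'_e\beta_v$ is $O_P(\sqrt M)$, as we now check.

The edges between $a$ and $v$ contribute $O(\sqrt M/\lambda_1)$ to $\beta_v$ in $L^2$, and hence $O(\sqrt M)$ to the sum in $L^1$. Given the edges at $a$, the rest is a sum of $O(d\lambda_1)$ independent centered terms, one per edge. Each has $L^2$ norm $O(M/\lambda_1)$. So its second moment is $O(dM^2/\lambda_1)=O(M)$, and $M=o(\lambda_1)$.

Also $H_a(\hat T)=H_a(T)+O_P(\sqrt{\lambda_1})$. It follows that

$$\tilde T_a=\exp\Big(\beta_0+H_a^{-1}\sum_{e\ni a}s_{a,e}(T)+o_P(\lambda_1^{-1/2})\Big)T_a.$$

The common term $\beta_0$ cancels in the relative pose, leaving

$$\zeta=H_1^{-1}\sum_{e\ni1}s_{1,e}(T)-H_i^{-1}\sum_{e\ni i}s_{i,e}(T)+o_P(\lambda_1^{-1/2}).$$

The scores have bounded third moments, and the two sums share at most $M=o(\lambda_1)$ edges. Lyapunov's theorem gives the normal limit.

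If all other poses are known, the perturbations $(\xi_1,\xi_i)$ have information matrix $\operatorname{diag}(H_1,H_i)+O(M)$. The relative pose changes by $\xi_1-\xi_i$ to first order. Its Cramér–Rao bound is therefore $(1+o(1))\Sigma$. ∎

## Appendix F. Proof of Proposition 5

Let $\varphi$ be the harmonic potential with $\varphi_1=0$ and $\varphi_i=1$. Its energy is $1/r_{\rm eff}$. For $\xi\in[-L,L]^3$, set $R_v=\exp(-\varphi_v\xi)$. Then $R^\star=\exp\xi$, and an edge from $u$ to $v$ has true relative rotation $\exp((\varphi_v-\varphi_u)\xi)$.

The differential of $\exp$ has norm at most one. So the Fisher information matrix for $\xi$ has trace at most $3J/r_{\rm eff}$.

Give each coordinate $\xi_a$ the independent prior density $L^{-1}\cos^2(\pi\xi_a/2L)$, whose information is $\pi^2/L^2$. The van Trees inequality [12] bounds the Bayes risk of each coordinate below by the reciprocal of its averaged Fisher information plus its prior information. By convexity, every estimator $\hat\xi$ satisfies

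$$\mathbb E|\hat\xi-\xi|^2\ge\frac{3}{J/r_{\rm eff}+\pi^2/L^2}.$$

Given $\hat R$, define $\hat\xi$ as follows.

- If $|\hat R|\le4L$, project $\log\hat R$ onto the cube. The logarithm is $(1+CL^2)$-Lipschitz on this ball.
- Otherwise, set $\hat\xi=0$. Then $|\hat\xi-\xi|\le\sqrt3L\le\operatorname{dist}(\hat R,R^\star)$.

In both cases,

$$|\hat\xi-\xi|\le(1+CL^2)\min\big(\operatorname{dist}(\hat R,R^\star),4L\big).$$

Combining the last two displays proves the proposition. ∎
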